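# The minimax rate of robust estimation for linear models with fixed design and unknown variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian linear regression with $k$ coefficients, a deterministic design, an unknown noise level and $s$ responses shifted by arbitrary deterministic amounts. Consider the designs for which deleting any $2s$ rows leaves a fraction at least $\kappa\le 1/8$ of the norm of every fitted vector. When $n\ge C(k+s)$, we prove that the minimax prediction error at fixed confidence, for the worst such design, is of order
$$\frac{\sigma^2}{n}\Big(k+\frac{s}{\kappa^2}\cdot\frac{\log(e+k/s)}{\log(e+s/k)}\Big).$$
The factor $\log n$ of earlier bounds disappears, and for $s\gg k$ a logarithm is gained. The upper bound holds under the restricted eigenvalue condition used by Chen and Dalalyan for the Scaled Robust Dantzig Selector, and is sharp there for every fixed $\kappa\le1/8$. An example shows that the Selector itself does not attain this rate. Our estimators use exhaustive search.

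## 1 Introduction

Suppose that we observe a deterministic matrix $\mathbf A\in\mathbb R^{n\times k}$ of rank $k\ge1$ and the vector¹
$$\mathbf Y=\mathbf A\theta^*+\sqrt n\,\omega^*+\sigma^*\xi,\qquad \xi\sim\mathcal N_n(0,\mathbf I_n).\tag{1}$$
The target is $\theta^*$. The noise level $\sigma^*>0$ is unknown. So is the deterministic vector $\omega^*$, whose at most $s$ nonzero entries mark the outliers.

Building on [6], Chen and Dalalyan [7] introduced for this model the Scaled Robust Dantzig Selector (SRDS). Let $\mathbf A^\top\mathbf A=n\mathbf I_k$, and assume that the projector onto the residual space has restricted eigenvalue $\kappa$. For tuning constants of order one, their Theorem 3.1 gives, with probability $1-O(\delta)$,
$$\|\hat\theta-\theta^*\|_2^2\le \frac Cn\Big\{\sigma^{*2}k+(\hat\sigma+\sigma^*)^2\,\frac{s\log(n/\delta)}{\kappa^4}\Big\},\tag{2}$$
together with a bound on $\hat\sigma$ that grows with $\|\omega^*\|_1$. Their assumption allows points of high leverage. We ask how far (2) can be improved without strengthening it.

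Much of the later progress concerns more regular designs. Under incoherence conditions, satisfied by Gaussian matrices, the term $s/n$ becomes $(s/n)^2$ up to logarithms [11]; see [20] for unknown variance. Sharp rates with a logarithm in the denominator are known for the location model [16], and for Gaussian designs with randomly located outliers [12]. The deterministic designs of [13] are paired with symmetric errors.

For general designs, [15] and [21] give deterministic bounds in terms of leverage constants and principal angles. Under a restricted isometry condition, She, Wang and Shen [22] obtain the order $\{k+s\log(en/s)\}/n$, with design-dependent constants. Their logarithm is unavoidable if $\omega^*$ must be estimated too.

For $\theta^*$ alone the answer is different. Put
$$d=k+\log(1/\delta),\qquad \Psi(s,\kappa,\delta)=k+\frac1{\kappa^2}\Big\{\log\frac1\delta+s\,\frac{\log(e+k/s)}{\log(e+s/d)}\Big\}.\tag{3}$$
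Section 2 attains the squared error $C\sigma^{*2}\Psi/n$ under a condition weaker than that of [7]. Section 3 constructs designs satisfying this weaker condition on which no estimator does better, for $\kappa,\delta\le1/8$ and $n\ge C(k+s)$. It also shows that the factors $\log n$, $\kappa^{-4}$ and $\|\omega^*\|_1$ are real features of the SRDS. All proofs are in the supplementary material.

¹ We write $u_T$ for the vector $u$ with its entries outside $T$ set to zero. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $s\ge1$.

## 2 Robust estimation for an arbitrary design

### 2.1 The condition on the design

Let $V=\mathrm{Im}(\mathbf A)$ and $v^*=\mathbf A\theta^*$. For $T\subset\{1,\dots,n\}$, let $\Pi_T$ be the orthogonal projector onto $\{u_{T^c}:u\in V\}$, and put $\Pi=\Pi_\emptyset$.

**Definition 2.1.** *We set*
$$\phi_s=\min_{|T|\le2s}\ \min_{u\in V\setminus\{0\}}\frac{\|u_{T^c}\|_2}{\|u\|_2},\qquad 
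\kappa_s=\min_{|J|\le s}\ \min_{\substack{z\ne0\\ \|z_{J^c}\|_1\le\|z_J\|_1}}\frac{\|(\mathbf I_n-\Pi)z\|_2}{\|z_{J\cup J_0}\|_2},$$
*where $J_0$ indexes the $s$ largest entries of $z_{J^c}$ in absolute value.*

The number $\kappa_s$ is the constant of the condition $\mathrm{RE}(s,s,1)$ of [3] that is used in (2). The number $\phi_s$ is the sine of a principal angle of the kind studied in [21]. It is positive exactly when $\theta^*$ is identifiable in (1).

**Lemma 2.1.** *Every design satisfies $\phi_s\ge\kappa_s$.*

### 2.2 Two estimators

Assume $\phi_s>0$. Estimating $\theta^*$ amounts to estimating $v^*$. For $|T|\le2s$, let $\hat v^T\in V$ be the least squares fit computed without the observations in $T$. In the spirit of resilience [23], the first estimator selects the fit least sensitive to further deletions:
$$\boxed{\ \hat v=\hat v^{\hat S},\qquad \hat S\in\arg\min_{|S|\le s}\ \max_{|S'|\le s}\|\hat v^{S\cup S'}-\hat v^S\|_2.\ }\tag{P1}$$

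The second estimator is meant for $s\gg d$. Like the location and scale estimators of [5, 10, 16], it deconvolves the Gaussian noise. For $b\ge6$, let $\rho$ be the density of the sum of four independent uniform variables on $[-b,b]$, and define
$$\tilde K(x)=\int\cos(tx)e^{t^2/2}\rho(t)\,dt,\qquad \Phi(v,\tau)=\sum_{i=1}^n\tilde K\Big(\frac{Y_i-v_i}\tau\Big).$$
The noise level is estimated by
$$\hat\sigma=\min\Big\{\tau\in\big\{(1+\tfrac1{2b^2})^{j/2}:j\in\mathbb Z\big\}:\ \sup_{v\in V}\Phi(v,\tau)\ge n/4\Big\}.\tag{4}$$
Let $\psi(x)=b^{-2}x+\mathrm{sign}(x)(|x|-b)_+$ act entrywise, and let $C_1$ be a universal constant fixed in the proof. We take for $(\hat v,\hat S)$ a solution of
$$\boxed{\ \max_{v\in V,\ |S|\le s}\Phi(v,\hat\sigma)\quad\text{subject to}\quad\max_{|S'|\le s}\Big\|\Pi_{S\cup S'}\,\psi\Big(\frac{\mathbf Y-v}{\hat\sigma}\Big)\Big\|_2\le\frac{C_1\sqrt s}{b^2}.\ }\tag{P2}$$
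If (4) or (P2) has no solution, we set $\hat v=0$.

### 2.3 Basic properties of row deletion

The usual factor $\log(en/s)$ comes from a union bound over the possible sets of outliers. We replace it by two lemmas, both valid for every design.

**Lemma 2.2.** *Let $m\ge1$. With probability at least $1-\delta$,*
$$\max_{|T|\le m}\|\Pi_T(\mathbf I_n-\Pi)\xi\|_2^2\le8m\log(4+2k/m)+8\log(1/\delta).$$

For clean data with unit variance, the left-hand side is the largest squared change of the least squares fit on the remaining rows that deleting $m$ observations can cause. Bounds on the effect of such deletions for i.i.d. sub-Gaussian rows are given in [1]. Our proof uses random deletion, in the manner of Clarkson and Shor [8].

Next, put $Q(u)=\sum_i\min(u_i^2,1)$.

**Lemma 2.3.** *Let $m\ge2k$. For each set $H$ with $|H|\le62m$, let $\mathcal E_H$ be an event of probability at least $1-\delta e^{-6k}$. Then, with probability at least $1-\delta$, every $u\in V$ with $Q(u)\le m$ admits a set $H$ such that*
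$$|H|\le62m,\qquad\|u_{H^c}\|_2\le12\sqrt m,\tag{5}$$
*and $\mathcal E_H$ occurs.*

Thus a union bound over the positions of the large entries costs only $e^{6k}$. The proof borrows the leverage score argument of [9] and the Gaussian shift argument of [17].

### 2.4 Finite sample risk bound

**Theorem 2.4.** *There are universal constants $C_0,C_1,C$ for which the following holds. Let $\delta\in(0,1)$, let $\phi_s>0$ and let $\omega^*$ be $s$-sparse. Define $\mathbf A\hat\theta=\hat v$ by (P1) if $s\le C_0d$, and otherwise by (P2) with $b^2=\frac1{36}\log(s/d)$. Then, with probability at least $1-\delta$,*
$$\frac1n\|\mathbf A(\hat\theta-\theta^*)\|_2^2\le\frac{C\sigma^{*2}}n\,\Psi(s,\phi_s,\delta).\tag{6}$$
*If $n\ge Cd$, there is an estimator depending only on $(\mathbf Y,\mathbf A,\delta)$ that satisfies the same conclusion for every $s$ with $\phi_s>0$.*

Three comments are in order. The first concerns the comparison with (2). By Lemma 2.1, inequality (6) holds with $\kappa_s$ in place of $\phi_s$. It turns $\kappa^{-4}$ into $\kappa^{-2}$, contains no $\log n$, and does not depend on the size of the outliers.

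The second concerns the shape of the rate. For fixed $\kappa$ and $\delta$, the quantity $\Psi$ is of order $k+s/\log(e+s/k)$. Up to $k$ outliers therefore cost only a constant factor, wherever they lie and however large $n$ is. The cost per outlier tends to zero as $s/k\to\infty$.

The last concerns scope. The analysis of (P1) remains valid when $\omega^*$ depends on the noise, whereas that of (P2) does not. We have not optimized the constants, which are very large for (P2), and we make no claim of polynomial running time.

## 3 Lower bounds

### 3.1 A bound for all estimators

**Theorem 3.1.** *There are universal constants $c,C$ for which the following holds. Let $\kappa,\delta\in(0,1/8]$ and $n\ge C(k+s)$. There is a design with $\mathbf A^\top\mathbf A=n\mathbf I_k$ and $\phi_s\ge\kappa$ such that, for known $\sigma^*=1$, every estimator satisfies*
$$\sup_{\theta^*,\ \|\omega^*\|_0\le s}\mathbb P\Big(\|\hat\theta-\theta^*\|_2^2\ge\frac cn\Psi(s,\kappa,\delta)\Big)>\delta.$$
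*This design also satisfies $\kappa_s\ge\kappa$, provided that $n\ge C(k+s/\kappa^2)$ and that either $k\ge s$ or $k\le64\kappa^2s$.*

In this range, Theorems 2.4 and 3.1 determine the worst-case rate over the class $\{\phi_s\ge\kappa\}$, jointly in $n,k,s,\kappa$ and $\delta$. They also show that ignorance of $\sigma^*$ costs only a constant factor.

For the class $\{\kappa_s\ge\kappa\}$ of [7], the same holds under the last two provisos. At $\kappa=1/8$ they cover all pairs $(k,s)$. Hence, for every fixed $\kappa\le1/8$, the dependence on $n,k,s,\delta$ is sharp under the assumption of [7] as well.

### 3.2 Application to the Scaled Robust Dantzig Selector

Write $r=\mathbf Y-\mathbf A\theta-\sqrt n\,\omega$. Given $\lambda,\mu>0$, the SRDS minimizes $\|\omega\|_1$ over $(\theta,\omega,\sigma)$ subject to
$$\sqrt n\|r\|_\infty\le\lambda\sigma,\qquad\mathbf A^\top r=0,\qquad n\mu\sigma^2\le\mathbf Y^\top r.$$
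Put $\Lambda=\lambda^2/(n\mu)$. Every tuning allowed in [7, Theorem 3.1] has $\Lambda\ge2\log(n/\delta)$.

**Proposition 3.2.** *Let $\kappa\in(0,1/16]$, $\delta\in(0,1/8]$, $\Lambda\ge2\log(n/\delta)$ and $n\ge s\Lambda/\kappa^2$. There is a design with $k=1$, $\|\mathbf A\|_2^2=n$ and $\kappa_s\ge\kappa$ with the following property. For $\theta^*=0$ and every $W\ge16\sigma^*\sqrt{n/\Lambda}$, there is an $s$-sparse $\omega^*$ with $\|\omega^*\|_1=W$ such that, with probability at least $1-2\delta$, every solution of the SRDS satisfies*
$$|\hat\theta-\theta^*|\ge\frac{\Lambda\sqrt s\,\|\omega^*\|_1}{400\,n\kappa^2}.$$

For the smallest allowed $W$, the squared error is at least $c\sigma^{*2}s\log(n/\delta)/(n\kappa^4)$. Letting $W\to\infty$ shows that a single outlier can make it arbitrarily large. Reaching (6) therefore requires a different estimator. Related effects are known for the penalized likelihood [24] and for the Lasso [2].

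## 4 Conclusion and perspectives

We have found the minimax rate of robust estimation for the worst design with $\phi_s\ge\kappa$, when $\kappa,\delta\le1/8$ and $n\ge C(k+s)$. Its logarithmic factors depend on the ratio of the number of outliers to the dimension and not on the sample size.

Two questions remain open here. One is the exact dependence on a vanishing $\kappa$ over the smaller class $\{\kappa_s\ge\kappa\}$, when $64\kappa^2s<k<s$ or $n\ll s/\kappa^2$. The other is how much of the improvement is achievable in polynomial time. The statistical query bounds of [12], proved in a related model, suggest that the logarithmic gain may not be.

---

# Supplementary material

## A Proofs of the lemmas of Section 2

### Proof of Lemma 2.1

Let $u\in V$ be a unit vector, let $T$ index its $2s$ largest entries in absolute value, and put $z=u_T$. If $J$ indexes the $s$ largest ones, then $z$ satisfies the cone condition and $z_{J\cup J_0}=z$. Since $\|\Pi z\|_2\ge\langle u,z\rangle=\|z\|_2^2$, we get $\kappa_s^2\|z\|_2^2\le\|z\|_2^2-\|z\|_2^4$. Hence $\kappa_s^2\le1-\|u_T\|_2^2=\|u_{T^c}\|_2^2$. ∎

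### Proof of Lemma 2.2

Put $r=(\mathbf I_n-\Pi)\xi$ and
$$f(T)=\|\Pi_Tr\|_2^2=\max_{u\in V}\sum_{i\notin T}(2u_ir_i-u_i^2).$$
Let $D$ contain each index independently with probability $p$, independently of $\xi$. Inserting a maximizer for $T$ in the formula for $f(T\cup D)$ gives
$$(1-p)f(T)\le\mathbb E_Df(T\cup D)=\mathbb E_D[f(D)\mid D\supset T].$$
Since $\mathbb P(D\supset T)\ge p^m$, Jensen's inequality yields
$$\max_{|T|\le m}e^{(1-p)f(T)/4}\le p^{-m}\,\mathbb E_De^{f(D)/4}.\tag{7}$$

For fixed $D$, we have $f(D)=\xi^\top\mathbf B\xi$, where $\mathbf B=(\mathbf I_n-\Pi)\Pi_D(\mathbf I_n-\Pi)$ has its eigenvalues in $[0,1]$. Let $u^1,\dots,u^k$ be an orthonormal basis of $V$. Then $\Pi_Du^j=u^j_{D^c}$, so
$$\mathrm{tr}\,\mathbf B=\mathrm{tr}\,\Pi_D-\sum_j\|u^j_{D^c}\|_2^2\le\sum_j\|u_D^j\|_2^2=\sum_{i\in D}\Pi_{ii}.$$
As $(1-x/2)^{-1/2}\le2^{x/2}\le1+x/2$ on $[0,1]$, it follows that
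$$\mathbb E_D\mathbb E_\xi e^{f(D)/4}\le\mathbb E_D\prod_{i\in D}2^{\Pi_{ii}/2}\le\prod_{i=1}^n\Big(1+\frac{p\,\Pi_{ii}}2\Big)\le e^{pk/2}.$$
Take $p=m/(2m+k)\le1/2$. The left-hand side of (7) then has expectation at most $(2+k/m)^me^{m/2}\le(4+2k/m)^m$. Markov's inequality concludes. ∎

### Proof of Lemma 2.3

We construct a random set $H$, whose law depends only on $V$ and $m$, such that (5) holds with probability at least $e^{-6k}$ for each fixed $u\in V$ with $Q(u)\le m$.

This suffices. Indeed, the mass that this law gives to $\{H:|H|\le62m,\ \mathcal E_H\text{ fails}\}$ has expectation at most $\delta e^{-6k}$. With probability at least $1-\delta$ it is smaller than $e^{-6k}$, and then every $u$ has a set $H$ as required.

**Step I: construction of $H$.** Let $R$ contain each index independently with probability $q=k/m\le1/2$. Put
$$\ell_i(R)=\sup\{z_i^2:z\in V,\ \|z_R\|_2\le1\}\in[0,\infty],\qquad H_0=\{i:\ell_i(R)>1\}.$$
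For $i\notin H_0$ there is $p_i\in\{z_R:z\in V\}$ such that $\|p_i\|_2^2=\ell_i(R)$ and $z_i=\langle p_i,z_R\rangle$ for all $z\in V$. With an independent $g\sim\mathcal N_n(0,\mathbf I_n)$, set
$$H=H_0\cup\{i\notin H_0:|\langle p_i,g\rangle|>1\}.$$

We record two facts. For $i\in R$, the vector $p_i$ is the projection of the $i$th basis vector onto $\{z_R:z\in V\}$, so $\sum_{i\in R}\ell_i(R)\le k$. Also, $\min(1,\ell_i(R))\le2\ell_i(R\cup\{i\})$, because $\|z_R\|_2\le1$ and $z_i^2\le1$ imply $\|z_{R\cup\{i\}}\|_2^2\le2$.

**Step II: the choice of $R$.** Fix $u$ and let $T=\{i:|u_i|>1\}$. Then $|T|\le m$ and $\|u_{T^c}\|_2^2\le m$. The event $R\cap T=\emptyset$ has probability at least $(1-q)^m\ge e^{-2k}$. Conditionally on it, $\mathbb E\|u_R\|_2^2\le k$ and
$$\mathbb E\sum_{i\notin T}\ell_i(R\cup\{i\})=\frac1q\,\mathbb E\sum_{i\in R}\ell_i(R)\le m.$$
Hence $\mathbb E\sum_i\min(1,\ell_i(R))\le3m$. With conditional probability at least $1/2$ we therefore have
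$$\|u_R\|_2^2\le4k,\qquad|H_0|+\sum_{i\notin H_0}\|p_i\|_2^2\le12m.$$

**Step III: the choice of $g$.** Fix such an $R$. The set $\Gamma=\{x:\sum_{i\notin H_0}\langle p_i,x\rangle^2\le24m\}$ is symmetric and has Gaussian measure at least $1/2$. Therefore
$$\mathbb P(g-u_R\in\Gamma)=e^{-\|u_R\|_2^2/2}\,\mathbb E\big[\mathbf 1_\Gamma(g)\cosh\langle u_R,g\rangle\big]\ge\tfrac12e^{-2k}.$$
On this event, the numbers $y_i=\langle p_i,g\rangle$ satisfy $\sum_{i\notin H_0}(y_i-u_i)^2\le24m$. Consequently $\sum_{i\notin H_0}\min(y_i^2,1)\le2m+48m$. This gives
$$|H|\le62m,\qquad\|u_{H^c}\|_2\le\sqrt{50m}+\sqrt{24m}\le12\sqrt m.$$
The total probability is at least $e^{-4k}/4\ge e^{-6k}$. ∎

## B Proof of Theorem 2.4

Let $S^*$ be the support of $\omega^*$. Note that $\phi_s>0$ implies $n>2s$. We use three standard facts; see [4, Chapters 5, 6, 11 and 13].

* **(F1) Gaussian concentration.** An $L$-Lipschitz function of $\xi$ exceeds its mean by $L\sqrt{2x}$ with probability at most $e^{-x}$.
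* **(F2) Symmetrization and contraction.** Let $F_i$ be independent random $B$-Lipschitz functions vanishing at $0$. Over a centered ball of radius $r$ in a subspace of dimension at most $k$, the supremum of $|\sum_i\{F_i(u_i)-\mathbb EF_i(u_i)\}|$ has mean at most $4Br\sqrt k$.
* **(F3) Vapnik–Chervonenkis inequality.** The sets $\{(i,y):y\le v_i+z\}$, with $v\in V$ and $z\in\mathbb R$, form a class of VC dimension at most $k+1$. Thus, for fixed $H$, with probability at least $1-e^{-x}$,
$$\sup_{v,z}\Big|\sum_{i\in H}\{\mathbf 1(Y_i\le v_i+z)-\mathbb P(Y_i\le v_i+z)\}\Big|\le C\sqrt{|H|(k+x)}.$$

**Step I: the case $s\le C_0d$.** Put $\bar v=v^*+\sigma^*\Pi\xi$. If $T\supset S^*$ and $|T|\le2s$, then $(\hat v^T-\bar v)_{T^c}=\sigma^*\Pi_T(\mathbf I_n-\Pi)\xi$. By Lemma 2.2, with probability at least $1-\delta/2$, all such $T$ satisfy
$$\|\hat v^T-\bar v\|_2\le\Delta:=\frac{4\sigma^*}{\phi_s}\sqrt{s\log(4+k/s)+\log(2/\delta)}.$$
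The criterion of (P1) is then at most $2\Delta$ at $S^*$, hence also at $\hat S$. Comparison with $\hat v^{\hat S\cup S^*}$ gives $\|\hat v-\bar v\|_2\le3\Delta$. By (F1), $\|\Pi\xi\|_2\le\sqrt k+\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta/2$. Since $\log(e+s/d)\le\log(e+C_0)$, inequality (6) follows.

In Steps II–VI we assume $s>C_0d$, so that $s/d=e^{36b^2}$ and $b\ge6$ for $C_0$ large.

**Step II: the noise level.** The function $te^{t^2/2}\rho(t)$ is supported on $[-4b,4b]$. It is bounded, together with its derivative, by $Cb^2e^{8b^2}$. Using the Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity for the first term, we obtain
$$B:=\|\tilde K'\|_1+\|\tilde K'\|_\infty+\|\tilde K''\|_\infty\le Ce^{9b^2}.$$
Let $\Phi_H$ be the sum defining $\Phi$, restricted to $i\in H$. Since $\tilde K(x)=-\int\tilde K'(z)\mathbf 1(x\le z)\,dz$, fact (F3) gives, with probability at least $1-e^{-x}$,
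$$\sup_{v\in V,\ \tau>0}|\Phi_H(v,\tau)-\mathbb E\Phi_H(v,\tau)|\le CB\sqrt{|H|(k+x)}.\tag{8}$$

Let $K(x)=\int\cos(tx)\rho(t)\,dt=(\sin(bx)/(bx))^4$. For $\tau\le\sigma^*$, put $\gamma=(\sigma^{*2}/\tau^2-1)^{1/2}$. Then
$$K_\gamma(x):=\mathbb E\tilde K(x+\sigma^*\xi_1/\tau)=\int\cos(tx)e^{-\gamma^2t^2/2}\rho(t)\,dt=\mathbb EK(x+\gamma\xi_1).$$
In particular $0\le K_\gamma(x)\le K_\gamma(0)$. As $\int t^2\rho(t)\,dt=4b^2/3$ and $\|K\|_1=2\pi/(3b)$, we also have
$$1-\tfrac23b^2\gamma^2\le K_\gamma(0)\le1/(b\gamma).$$

Suppose that $n\ge Ce^{18b^2}d$, which holds for $C_0$ large. By (8), with probability at least $1-\delta/2$, we have $|\Phi-\mathbb E\Phi|\le n/12$ everywhere. The largest grid point $\tau\le\sigma^*$ has $b^2\gamma^2\le1/2$, so
$$\Phi(v^*,\tau)\ge\tfrac23(n-s)-n/12\ge n/4.$$
Conversely, any $\tau\le\sigma^*$ passing the test in (4) has $K_\gamma(0)\ge1/6$, so $b\gamma\le6$. Thus $\hat\sigma$ belongs to the deterministic set
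$$\mathcal G=\{\text{grid points }\tau\le\sigma^*\text{ with }b\gamma\le6\}.$$
This set has at most 73 elements, all satisfying $\sigma^*/\tau\le\sqrt2$.

**Step III: feasibility of $(v^*,S^*)$.** Fix $\tau\in\mathcal G$ and put $\epsilon=\psi(\sigma^*\xi/\tau)$. This vector is a 2-Lipschitz function of $\xi$. Its entries are independent and centered, with variance at most $Cb^{-4}$ because $(|x|-b)_+^2\le x^6/b^4$.

Consider the seminorm $G(z)=\max_{|T|\le2s}|\langle z_{T^c},\epsilon\rangle|$. For a fixed unit vector $z$, it is 2-Lipschitz in $\xi$, and
$$\mathbb EG(z)\le\mathbb E|\langle z,\epsilon\rangle|+\sqrt{2s}\,\Big(\mathbb E\sum_iz_i^2\epsilon_i^2\Big)^{1/2}\le C\sqrt s/b^2.$$
Fix $H$ with $|H|\le186s$. The unit sphere of $\{u_{H^c}:u\in V\}$ has a $1/2$-net of size at most $5^k$. The supremum of $G$ on this sphere is at most twice its maximum on the net. Apply (F1) with $x=Cd$, and note that $\sqrt d\le\sqrt s/b^2$. With probability at least $1-\delta e^{-6k}/300$,
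$$\|\epsilon_H\|_2\le C\sqrt s/b^2,\qquad G(u_{H^c})\le C\|u_{H^c}\|_2\sqrt s/b^2\quad\text{for all }u\in V.$$

Take this event as $\mathcal E_H$ in Lemma 2.3, with $m=3s$. If $u\in V$, $|T|\le2s$ and $\|u_{T^c}\|_2^2\le s$, then $Q(u)\le3s$. The set $H$ supplied by the lemma gives
$$\langle u_{T^c},\epsilon\rangle\le\sqrt s\,\|\epsilon_H\|_2+G(u_{H^c})\le C_1s/b^2$$
for a universal $C_1$, which is the constant used in (P2). Hence, with probability at least $1-\delta/300$,
$$\max_{|T|\le2s}\|\Pi_T\epsilon\|_2\le C_1\sqrt s/b^2.\tag{9}$$

**Step IV: fluctuations of the objective.** Fix $\tau\in\mathcal G$ and $m=(2+4C_1^2)s$. Put $y_i=(Y_i-v_i^*)/\tau$ and
$$F_i(x)=\tilde K(y_i-x)-\tilde K(y_i),\qquad Z(u)=\sum_i\{F_i(u_i)-\mathbb EF_i(u_i)\}.$$
Fix $H$ with $|H|\le62m$. The part of $Z$ indexed by $H$ is controlled by (8), uniformly in $u\in V$.

For the part indexed by $H^c$, consider the supremum of its absolute value over $u\in V$ with $\|u_{H^c}\|_2\le12\sqrt m$. By (F2), its mean is at most $48B\sqrt{mk}$. It is $17B\sqrt m$-Lipschitz in $\xi$, since $|\partial F_i(u_i)/\partial\xi_i|\le\sqrt2B|u_i|$.

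Both parts are therefore at most $CB\sqrt{sd}$, with probability at least $1-\delta e^{-6k}/300$. By Lemma 2.3, with probability at least $1-\delta/300$,
$$\sup_{u\in V,\ Q(u)\le m}|Z(u)|\le CB\sqrt{sd}\le Cse^{-9b^2}\le Cs/b^4.\tag{10}$$

With probability at least $1-\delta$, we have $\hat\sigma\in\mathcal G$, and (9) and (10) hold for all $\tau\in\mathcal G$. We work on this event, with $\tau=\hat\sigma$.

**Step V: the large entries of the error.** By (9), the pair $(v^*,S^*)$ is feasible. Let $(v,S)$ be any feasible pair. Put $u=(v-v^*)/\tau$, $T=S\cup S^*$ and $\zeta=\sigma^*\xi/\tau$. The two constraints imply
$$\sum_{i\notin T}u_i\{\psi(\zeta_i)-\psi(\zeta_i-u_i)\}\le\frac{2C_1\sqrt s}{b^2}\|u_{T^c}\|_2.$$
Soft thresholding is monotone and differs from the identity by at most $b$. Each summand is therefore at least $b^{-2}u_i^2+|u_i|(|u_i|-2b)_+$. We deduce that
$$\|u_{T^c}\|_2\le2C_1\sqrt s,\qquad\sum_{i\notin T}u_i^2\,\mathbf 1(|u_i|>4b)\le8C_1^2s/b^2.\tag{11}$$
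In particular $Q(u)\le m$. Since $\phi_s>0$, the feasible set is compact and (P2) has a solution.

**Step VI: the remaining entries.** Now take $v=\hat v$, and set $h(x)=1-K_\gamma(x)/K_\gamma(0)\in[0,1]$. On the support of $\rho$ we have $\gamma|t|\le24$. This gives $K_\gamma(0)\ge c$ and $h\ge c(1-K)$. Moreover,
$$K_\gamma(x)\le(bx/2)^{-4}+\mathbb P(\gamma|\xi_1|\ge|x|/2)\le C(bx)^{-4}.$$
Hence
$$h(x)\ge c\min(b^2x^2,1),\qquad h(x)\ge1-C_2(bx)^{-4}\tag{12}$$
for a universal $C_2$. Optimality of $\hat v$ implies
$$0\le\Phi(\hat v,\tau)-\Phi(v^*,\tau)\le K_\gamma(0)\Big(s-\sum_{i\notin S^*}h(u_i)\Big)+Z(u).$$
Together with (10), this yields
$$\sum_{i=1}^nh(u_i)\le2s+Cs/b^4.\tag{13}$$

Let $M(x)=|\{i:|u_i|>x\}|$ and $x_0=(2C_2)^{1/4}/b$. The two inequalities of (12), combined with (13), give respectively
$$\int_0^{x_0}2xM(x)\,dx=\sum_i\min(u_i^2,x_0^2)\le\frac{Cs}{b^2},$$
$$M(x)-2s\le Cs\{(bx)^{-4}+b^{-4}\}\quad\text{for }x\ge x_0.$$
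Let $T_0$ index the $2s$ largest entries of $u$ in absolute value. Splitting the integral at $x_0$, we find
$$\sum_{i\notin T_0}\min(u_i^2,16b^2)=\int_0^{4b}2x\,(M(x)-2s)_+\,dx\le Cs/b^2.$$
The second inequality of (11) remains true with $T_0$ in place of $T$, since its summand is nondecreasing in $|u_i|$. Therefore
$$\phi_s^2\|u\|_2^2\le\|u_{T_0^c}\|_2^2\le Cs/b^2.$$
As $\tau\le\sigma^*$ and $b^2=\frac1{36}\log(s/d)$, this proves (6).

**Step VII: adaptation to $s$.** We use Lepski's method [18]. Compute $\hat\sigma$ with $b=6$. For $n\ge Cd$, Step II gives $\sigma^{*2}/2\le\hat\sigma^2\le\sigma^{*2}$ with probability at least $1-\delta/2$.

For each $j\ge1$ with $\phi_j>0$, compute the estimator for sparsity $j$ and level $\delta_j=\delta/(4j^2)$. Let $\mathcal B_j\subset V$ be the ball around it of squared radius $2C\hat\sigma^2\Psi(j,\phi_j,\delta_j)$, with $C$ as in (6). Output a point of $\bigcap_{j\ge j_0}\mathcal B_j$, where $j_0$ is the smallest index for which this set is nonempty.

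With probability at least $1-\delta$, the bounds on $\hat\sigma$ hold and $v^*\in\mathcal B_j$ for all $j\ge s$. Then $j_0\le s$, and the error is at most the diameter of $\mathcal B_s$. Finally, $\Psi(s,\phi_s,\delta_s)\le C\Psi(s,\phi_s,\delta)$, because
$$\log(4s^2)\le\frac{Cs}{\log(e+s)},\qquad\log\Big(e+\frac s{d+\log(4s^2)}\Big)\ge c\log\Big(e+\frac sd\Big).\qquad∎$$

## C Proof of Theorem 3.1

We need two auxiliary results. The first is a variant of [7, Lemma 3.2].

**Lemma C.1.** *Let $|I|=N\ge16s$ and $\beta\in(0,1]$. Suppose that every unit vector $u\in V$ satisfies $\|u_I\|_1\ge\beta\sqrt N/2$, and $\|u_J\|_1\le\beta\sqrt N/8$ whenever $|J|\le s$. Then $\kappa_s\ge\beta/8$.*

*Proof.* Let $\|z_{J^c}\|_1\le\|z_J\|_1$, and write $u=\Pi z$ and $e=z-u$. Then
$$\sqrt N\big(\beta\|u\|_2/2-\|e\|_2\big)\le\|z_I\|_1\le2\|z_J\|_1\le\beta\sqrt N\|u\|_2/4+2\sqrt s\,\|e\|_2.$$
Hence $\|u\|_2\le6\|e\|_2/\beta$, and so $\|z\|_2\le7\|e\|_2/\beta$. ∎

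The second matches characteristic functions near the origin, as in the two-point bounds of [5, 16], but for all locations at once. Let $\varphi$ be the standard Gaussian density.

**Lemma C.2.** *Let $q\ge2$ be an even integer and $0<a\le1/q$. There are probability measures $\nu_x$, $x\in\mathbb R$, such that $\nu_x(\{x\})\ge1-2/q$ for $|x|\le a/(2\sqrt q)$ and, for all $x$,*
$$\mathrm{KL}(\nu_x*\varphi,\nu_0*\varphi)\le C_q\exp\{-2\pi^2/(qa)^2\},$$
*where $C_q$ depends only on $q$.*

*Proof.* Let $\varrho=1-1/q$ and define
$$p(z)=\frac\varrho a\Big(\frac{\sin(\pi\varrho z/a)}{\pi\varrho z/a}\Big)^2,\qquad\nu_x=a\sum_{l\in\mathbb Z}p(x+la)\,\delta_{x+la}.$$
The Fourier transform of $p$ is $\hat p(t)=(1-a|t|/(2\pi\varrho))_+$. By Poisson summation,
$$\hat\nu_x(t)=\sum_le^{2\pi\mathrm ilx/a}\,\hat p(t-2\pi l/a).$$
Thus $\hat\nu_x$ is 1-Lipschitz and equals $\hat p$ on $[-\Omega,\Omega]$, where $\Omega=2\pi/(qa)$. In particular, $\nu_x$ has mass one. The first claim follows from $\nu_x(\{x\})\ge\varrho(1-\pi^2x^2/(3a^2))$.

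The points $z=la$ with $l\equiv q/2\pmod q$ have spacing at most one and $\nu_0$-mass at least $a^2/(\pi z)^2$. Hence $(\nu_0*\varphi)(z)\ge ca^2/(1+z^2)$ on $\mathbb R$. Put $D=(\nu_x-\nu_0)*\varphi$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using Plancherel's identity, we get
$$\mathrm{KL}\le\frac C{a^2}\int(1+z^2)D(z)^2\,dz\le\frac C{a^2}\int_{|t|>\Omega}(1+t^2)e^{-t^2}\,dt\le C_qe^{-\Omega^2/2}.\qquad∎$$

**Step I: the design.** By [14], there is a universal integer $L\ge256$ with the following property. Whenever $N\ge Lk$, some $N\times k$ matrix $\mathbf U$ with orthonormal columns satisfies $\|\mathbf Uz\|_1\ge\frac12\sqrt N\|z\|_2$ for all $z$.

Let $C_*$ be a large universal constant. Take $N=n-k$ if $s\le C_*d$, and $N=Ls$ otherwise. With $\beta=8\kappa$, define
$$\mathbf A=\sqrt n\begin{pmatrix}\sqrt{1-\beta^2}\;\mathbf I_k\\ \beta\,\mathbf U\\ \mathbf 0\end{pmatrix}.$$
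Then $\mathbf A^\top\mathbf A=n\mathbf I_k$. For a unit vector $z$ and $|T|\le2s$,
$$\|(\mathbf Uz)_{T^c}\|_1\ge\sqrt N/2-\sqrt{2s}\ge\sqrt N/4,$$
so $\phi_s\ge\beta/4\ge\kappa$.

A unit vector $u\in V$ satisfies $\|u_J\|_1\le\sqrt{s\wedge k}+\beta\sqrt s$ for $|J|\le s$. Lemma C.1, applied to the middle block, therefore gives $\kappa_s\ge\kappa$ as soon as $N\ge128\{s+(s\wedge k)/\beta^2\}$. If $s\le C_*d$, this follows from $n\ge C(k+s/\kappa^2)$. Otherwise $k<s$, and it follows from $k\le64\kappa^2s=\beta^2s$.

**Step II: reduction to testing.** For $1\le m\le k$, the unit ball of $\mathbb R^k$ contains $m$-sparse vectors $z_0=0,z_1,\dots,z_M$, at mutual distances at least $1/2$, with $M\ge1$ and
$$\log(M/\delta)\ge c\{m\log(ek/m)+\log(1/\delta)\}.\tag{14}$$
For $m\le k/8$, this is the sparse Varshamov–Gilbert bound [19, Lemma 4.10]. For $m>k/8$, a volume comparison in $\mathbb R^m$ gives $M+1\ge2^m$.

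Let $P_j$ be the law of $\mathbf Y$ when $\theta^*=rz_j/\sqrt n$ and $\omega^*$ is drawn, independently of $\xi$, from a law under which it is $s$-sparse with probability at least $1-\delta$. We claim that
$$\max_j\mathrm{KL}(P_j,P_0)<\tfrac16\log(M/\delta)\tag{15}$$
implies $\sup\mathbb P(\sqrt n\|\hat\theta-\theta^*\|_2\ge r/4)>\delta$ for every estimator.

If not, the disjoint events $E_j=\{\|\sqrt n\hat\theta-rz_j\|_2<r/4\}$ satisfy $P_j(E_j)\ge1-2\delta\ge3/4$. Then $P_0(E_j)\le2\delta/M$ for some $j\ge1$. By data processing and $M/\delta\ge8$,
$$\mathrm{KL}(P_j,P_0)\ge\tfrac34\log\frac M{2\delta}-\log2\ge\tfrac16\log\frac M\delta,$$
which contradicts (15). It remains to achieve (15) with $r^2\ge c\Psi$.

**Step III: the case $s\le C_*d$.** With $m=k$ and $\omega^*=0$, the divergences are at most $r^2/2$. So (15) holds with $r^2=cd$.

With $m=s\wedge k$, let the outliers cancel the first block of $\mathbf A\theta^*$, which has at most $m$ nonzero entries. The divergences are now at most $\beta^2r^2/2$. So (15) holds with $r^2$ equal to $c\kappa^{-2}$ times the expression in braces in (14). That expression is at least $c\{s\log(e+k/s)+\log(1/\delta)\}$: this is clear if $s\le k$, and if $s>k$ it equals $d\ge s/C_*$.

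The larger of these two values of $r^2$ is at least $c\Psi$.

**Step IV: the case $s>C_*d$.** Take $m=k$ and
$$q=16L,\qquad a=\frac\pi{q\sqrt{\log(s/d)}},\qquad r^2=\frac{a^2s}{16q\beta^2}.$$
For $C_*$ large, we have $a\le1/q$. Under $P_j$, let the outliers cancel the first block, which uses at most $k\le s/4$ of them. In the middle block, put $x=\beta r\mathbf Uz_j$ and draw the means $x_i+\sqrt n\,\omega_i^*$ independently from $\nu_{x_i}$. The last block has no outliers.

At most $4q\|x\|_2^2/a^2\le s/4$ indices have $|x_i|>a/(2\sqrt q)$. The other indices of the middle block are outliers independently, with expected total at most $2N/q=s/8$. By Chernoff's bound, their number exceeds $s/2$ with probability at most
$$e^{-s/2+(e-1)s/8}\le e^{-s/4}\le\delta.$$
The prior is therefore admissible in Step II. By Lemma C.2,
$$\mathrm{KL}(P_j,P_0)\le Ls\,C_q(d/s)^2\le LC_q\,d/C_*,$$
which gives (15) for $C_*$ large. Finally, $r^2=cs/(\kappa^2\log(s/d))\ge c\Psi$, because $d\le s/\log(s/d)$. ∎

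## D Proof of Proposition 3.2

Let $S=\{1,\dots,s\}$, $N=n-s\ge s/\kappa^2$, $\beta=8\kappa\le1/2$ and $\alpha=\sqrt{1-\beta^2}$. Take $\mathbf A=\sqrt n\,a$, where $a_i=\alpha/\sqrt s$ on $S$ and $a_i=\beta/\sqrt N$ elsewhere. Lemma C.1 with $I=S^c$ gives $\kappa_s\ge\kappa$.

Let $\sqrt n\,\omega^*$ equal $t=W\sqrt n/s$ on $S$ and zero elsewhere. Put
$$h=\frac{\Lambda st}{4n},\qquad g=\frac{\alpha\sqrt s}{\beta\sqrt N}.$$
The assumptions imply $4\sigma^*\sqrt\Lambda\le h\le\beta^2t/256$ and $N^{-1/2}\le g\le1/8$. Let $\bar Y$ be the mean of the responses outside $S$. By the Gaussian tail bound, with probability at least $1-2\delta$,
$$\sigma^*\|\xi\|_\infty\le\sigma^*\sqrt\Lambda\le h/4,\qquad|\bar Y|\le\sigma^*\sqrt{\Lambda/N}\le gh/4.$$

**Step I: a feasible point.** Eliminating $\sigma$, we see that $(\theta,\omega)$ is feasible exactly when $a^\top r=0$ and $n\|r\|_\infty^2\le\Lambda\mathbf Y^\top r$. Set
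$$\sqrt n\,\theta_0=\frac{\sqrt N(\bar Y+gh)}\beta\in\Big[\frac34,\frac54\Big]\cdot\frac{\alpha\sqrt s\,h}{\beta^2}.$$
Let $\omega^0$ be supported on $S$ and chosen so that $r_i=h$ there. Outside $S$ we have $r_i=Y_i-\bar Y-gh$. It follows that $a^\top r=0$ and $\|r\|_\infty=h$. For $i\in S$,
$$\sqrt n\,\omega_i^0\ge t-\frac h4-\frac{5h}{4\beta^2}-h\ge\frac t2.$$
Hence
$$\Lambda\mathbf Y^\top r=\Lambda\big(\|r\|_2^2+\sqrt n\,r^\top\omega^0\big)\ge\Lambda sht/2\ge nh^2,$$
and $(\theta_0,\omega^0)$ is feasible.

**Step II: comparison with the optimum.** Any solution satisfies $\|\hat\omega\|_1\le\|\omega^0\|_1$. The vector $\omega^0$ is nonnegative and supported where $a$ is largest. The constraint $a^\top r=0$ therefore gives
$$\hat\theta-\theta_0=a^\top\omega^0-a^\top\hat\omega\ge\|a\|_\infty\big(\|\omega^0\|_1-\|\hat\omega\|_1\big)\ge0.$$
Since $h=\Lambda W/(4\sqrt n)$ and $\alpha\ge\sqrt3/2$, we conclude that
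$$\hat\theta\ge\frac{3\alpha\Lambda\sqrt s\,W}{16\,n\beta^2}\ge\frac{\Lambda\sqrt s\,W}{400\,n\kappa^2}.\qquad∎$$
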